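# A Classification of the Analytic Priors for Which Quantile Discretization of Incomplete-information Aggregative Games Is Consistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the incomplete-information aggregative game of Zhang, Chen and Qin, the aggregate is the expected average action given the average type, and equilibria are computed after replacing each type by one of $N$ equally likely quantiles. We ask for which priors the result approaches a Bayesian Nash equilibrium (BNE) of the original game. Let the types be i.i.d. with a positive real-analytic density on a compact interval, and consider smooth games whose discretizations are uniformly strongly monotone. We prove that the method succeeds in all such games, for some number $n\ge2$ of players, if and only if the quantile function is, up to an affine change of types, a polynomial with rational coefficients or $\log|t-\beta|$ with $\beta$ rational. For every other non-polynomial quantile function in this class, the discretized average type reveals almost every type profile up to boundedly many possibilities. We also show that an equally spaced grid gives an $O(1/N)$-BNE when the density has bounded variation and the costs are Lipschitz and convex in the player's action.

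**Keywords:** aggregative games, Bayesian games, equilibrium approximation, conditional expectation, rational points

## 1 Introduction

Bayesian games with continuous types are usually solved through finite models. Guo, Xu and Zhang [2] combined polynomial strategies with a quantized prior, while Huang and Zhu [3] proved subsequential convergence of discretized equilibria. Jacquot and Wan [4] approximated nonatomic aggregative games by games with finitely many types.

Zhang, Chen and Qin [1] introduced a model with a distinctive aggregate: the conditional expectation of the average action given the average type. They discretize each type at the quantiles of order $k/N$ and compute the same conditional expectation in the finite model. They state that the average type then takes at most $nN$ values, and that the equilibrium error is of the order of the mesh.

However, this procedure changes the variable on which one conditions. Conditional expectation is continuous with respect to information [5], and nearby random variables can carry very different information. Radner [6] showed, for instance, that prices generically reveal a finite state. One should therefore expect trouble for generic priors. This says nothing about a given prior, such as a truncated normal or exponential law, or about whether any non-uniform prior works.

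We determine which analytic priors work. With $Q$ the quantile function, the answer depends on the equation

$$Q(k_1/N)+\dots+Q(k_n/N)=Q(l_1/N)+\dots+Q(l_n/N).\tag{1}$$

Related equations are known to have mostly trivial solutions for particular functions. Harrison [7] treated irrational powers by o-minimal point counting. Wang and Xu [8] treated products of polynomial values, and [9, 10] treated products of irrationally shifted integers. Those papers count all nontrivial solutions. We bound the number of tuples $k$ that occur in one. This is a weaker conclusion, but we obtain it for every non-polynomial analytic $Q$ with $Q'>0$, apart from one family for which it is false.

Our contributions are as follows. The first two concern i.i.d. types with a positive analytic density on a compact interval.

- Unless $Q$ is a polynomial or $a+b\log|t-\beta|$ with $\beta\in\mathbb Q$, all but $O(N^{n-\delta})$ tuples $k$ have only boundedly many partners $l$ in (1), and we describe them (Theorem 1). The average type then takes $\gg N^n$ values.
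- We classify the priors for which quantile discretization is consistent for some $n\ge2$ (Theorem 2). There are countably many up to affine changes. For example, the exponential law of rate $\lambda$ truncated to $[0,1]$ qualifies exactly when $e^\lambda$ is rational.
- For i.i.d. types with a density of bounded variation, and Lipschitz costs convex in the player's action, an equally spaced grid attains both of the bounds sought in [1] (Theorem 3).

Section 2 collects preliminaries and Section 3 formulates the problem. Section 4 analyzes the discretized aggregate, and Section 5 treats equilibria. Section 6 gives examples, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notations

Write $[N]=\{1,\dots,N\}$, and $A\ll B$ for $A=O(B)$. The prior and $n$ are fixed as $N\to\infty$. The letter $p$ denotes a prime, $\nu_p$ its valuation, and $\omega(T)$ the number of distinct prime factors of $T$. Unmarked norms are $L^2$ norms.

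Let $M\neq0$ be an integer of size $N^{O(1)}$. Then $M$ has $N^{o(1)}$ divisors. Moreover, only $N^{o(1)}$ integers up to $X=N^{O(1)}$ are composed of primes dividing $M$, since their number is at most $X^\varepsilon\prod_{p\mid M}(1-p^{-\varepsilon})^{-1}$ for every $\varepsilon>0$.

### 2.2 Counting rational points

Varieties are complex affine varieties. One of degree $D$ is cut out by polynomials of degree at most $D$. If it is irreducible, its singular points lie on a hypersurface of bounded degree that does not contain it. We use three further results.

**(F1)** (Pila–Wilkie [11]; see [12, Theorems 1.2 and 1.3].) Take a family of subsets of $[0,1]^w$ with empty interior, definable in the o-minimal structure $\mathbb R_{\rm an}$. For each $\varepsilon>0$, the rational points of height at most $N$ in any member lie on $O(N^\varepsilon)$ hypersurfaces of degree $O(1)$, uniformly in the member.

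**(F2)** (Pila [13].) An irreducible variety of dimension $w$ and degree $D\ge2$ has $O(N^{w-1/2+\varepsilon})$ integer points with coordinates in $[N]$. The constant depends only on $D$, $\varepsilon$ and the ambient dimension.

**(F3)** (Hilbert irreducibility; [14, Chapter 3].) Let $Y\to\mathbb A^n$ be an irreducible cover of degree $D$ over a number field. Outside a thin subset of $\mathbb Q^n$, each fibre is a single closed point of degree $D$. A thin set is a finite union of pieces with the following property: for some $c<1$ and a positive-density set of primes $p$, the $p$-integral points of the piece occupy at most $cp^n$ classes modulo $p$.

The large sieve [14, Appendix], applied with those primes $p\le\sqrt N$ that do not divide $N$, therefore shows that a thin set contains $O(N^{n-1/2}\log N)$ points $k/N$ with $k\in[N]^n$.

## 3 Problem Formulation

There are $n\ge2$ players. Their types $\theta_i$ are i.i.d. on $\Theta=[\underline\theta,\overline\theta]$, with distribution function $P$ and density $\rho$.

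**Assumption 1.** The density $\rho$ extends to a positive real-analytic function on a neighbourhood of $\Theta$.

This assumption is in force except in Theorem 3. It implies that $Q=P^{-1}$ is analytic, with $Q'>0$, near the closure of a bounded open interval $\mathcal I\supset[0,1]$.

Write $\theta_i=Q(u_i)$, so that $u$ is uniform on $[0,1]^n$. We regard functions of $\theta_i$ as functions of $u_i$. Put

$$S(u)=\sum_iQ(u_i),\qquad \hat u_i=\lceil Nu_i\rceil/N,\qquad \Lambda=\{1/N,\dots,1\}^n.$$

Let $\Pi=\mathbb E[\,\cdot\mid S(u)]$ and $\Pi_N=\mathbb E[\,\cdot\mid S(\hat u)]$.

A strategy $\sigma_i$ is a measurable function with values in a nonempty compact convex set $X_i\subset\mathbb R^m$. The continuous and discretized aggregates of [1] are

$$H\sigma=\Pi\Big[\frac1n\sum_i\sigma_i(u_i)\Big],\qquad H_N\sigma=\Pi_N\Big[\frac1n\sum_i\sigma_i(u_i)\Big].$$

In the game $G$, player $i$ minimizes $J_i(\sigma)=\mathbb Ef_i(\sigma_i(u_i),H\sigma,Q(u_i))$. In the discretized game $\hat G$, strategies are constant on the $N$ cells, and the cost is $\hat J_i(\sigma)=\mathbb Ef_i(\sigma_i(u_i),H_N\sigma,Q(\hat u_i))$.

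A profile is an *$\epsilon$-BNE* if no player can lower $J_i$ by more than $\epsilon$. A *DBNE* is a Nash equilibrium of $\hat G$.

*Remark 1.* These are the aggregate defined in [1, Eq. (1)] and the discrete version tracked by the algorithm there. The paper [1] also writes the cost with $H$ applied to realized actions. If that expression is read as the realized average action, one gets a different, standard Bayesian game, which we do not study.

**Definition 1.** The game is *regular* if each $f_i(x,z,\theta)$ is $C^2$ and the maps $(\nabla_{\sigma_i}\hat J_i)_i$ are strongly monotone in $L^2$ on the feasible step profiles, with a modulus $c_0>0$ independent of $N$.

A regular game has a unique DBNE for each $N$, namely the solution of the associated variational inequality.

**Definition 2.** Quantile discretization is *consistent for $n$ players* if, in every regular $n$-player game with the given prior, the DBNE is an $\epsilon_N$-BNE with $\epsilon_N\to0$.

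**Problem.** Find all priors satisfying Assumption 1 for which quantile discretization is consistent for some $n\ge2$.

## 4 Discretization

### 4.1 When the average type reveals the types

In this subsection, **$Q$ is neither a polynomial nor of the form $a+b\log|t-\beta|$ with $\beta\in\mathbb Q$.**

Let $\ell=\rho'/\rho$. If $\ell$ is constant, put $\mathcal C=\{0\}$. Otherwise let $\mathcal C$ be the set of $c$ such that $\ell(\theta+c)=\ell(\theta)$ near some $\theta_0$ with $\theta_0,\theta_0+c\in\Theta$.

The set $\mathcal C$ is finite. Indeed, suppose distinct $c_k\in\mathcal C$ tend to $c$, and fix $\theta$ with $\theta,\theta+c\in Q(\mathcal I)$. Analytic continuation gives $\ell(\theta+c_k)=\ell(\theta)$ for large $k$, which forces $\ell$ to be constant.

Call $u,v\in\Lambda$ *related* if, after reordering $v$, we have $Q(v_i)-Q(u_i)\in\mathcal C$ for all $i$. A *collision* is an unrelated pair $(u,v)\in\Lambda^2$ with $S(u)=S(v)$. A set $E\subset\Lambda$ *hits* it if $u\in E$ or $v\in E$.

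We shall hit all collisions with a small set by descending through irreducible varieties $W\subset\mathbb C^{2n}$. The collisions on $W$ are *$(\varepsilon,\delta)$-removable* if there are

- a set $E\subset\Lambda$ of size $O(N^{n-\delta})$, and
- $O(N^\varepsilon)$ hypersurfaces of degree $O(1)$, none containing $W$,

such that each collision on $W$ is hit by $E$ or lies on one of the hypersurfaces. The constants may depend on $Q,n,\varepsilon$ and $\deg W$, but not otherwise on $W$.

For $W$ defined over $\mathbb Q$, a point of $W\cap\mathcal I^{2n}$ is *flat* if it is smooth and $S(u)=S(v)$ holds identically on $W(\mathbb R)$ near it. The identity then also holds at nearby complex points of $W$.

**Lemma 1.** *If $Q'$ is algebraic but not rational, then $Q'(u_1),\dots,Q'(u_n)$ are linearly independent over $\mathbb Q$ for all but $O(N^{n-1/3})$ points $u\in\Lambda$.*

**Proof.** Let $F(t,Q'(t))=0$, with $F\in\mathbb C[t,z]$ irreducible of degree $D\ge2$ in $z$. By the Bertini–Noether theorem, the $\mathbb Q$-algebra generated by the coefficients has a homomorphism $\tau$ to a number field $K$ such that $F^\tau$ is absolutely irreducible of degree $D$ in $z$.

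Discard the $O(N^{n-1})$ points for which the leading coefficient of $F^\tau$ in $z$ vanishes at some $u_i$. At any other point, $\tau$ extends by integrality to the numbers $Q'(u_i)$. Their images $z_i\in\overline{\mathbb Q}$ satisfy $F^\tau(u_i,z_i)=0$, and they satisfy every $\mathbb Q$-linear relation among the $Q'(u_i)$.

A nontrivial relation gives $[K(z_1,\dots,z_n):K]\le D^{n-1}$. But the $n$-th power of the curve $F^\tau=0$ is an irreducible cover of $\mathbb A^n$ of degree $D^n$. Now apply (F3). ∎

**Lemma 2.** *Suppose $Q'$ is rational. For each $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. Let $W$ be irreducible, defined over $\mathbb Q$, of dimension greater than $n$, and dominant over both factors $\mathbb C^n$. If $W$ has a flat point, then its collisions are $(\varepsilon,\delta)$-removable.*

**Proof.** Relabel so that the function $u_1$ on $W$ is transcendental over $\mathbb C(v)$.

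*Step 1: algebraic relations.* Choose a basis $(\lambda_r)$ of the additive group generated by the residues of $Q'$. Then

$$Q'=R'+\sum_r\lambda_r\,g_r'/g_r,$$

where $R\in\mathbb C(t)$ and each $g_r$ is a product of integer powers of monic linear factors. Put

$$\tilde R=\sum_iR(u_i)-\sum_jR(v_j),\qquad \tilde g_r=\prod_ig_r(u_i)\Big/\prod_jg_r(v_j).$$

The identity $d\tilde R+\sum_r\lambda_r\,d\tilde g_r/\tilde g_r=0$ holds near the flat point, hence on $W$.

We apply the classical residue argument on a smooth projective model of $W$. The form $d\tilde R$ has at most simple poles, so $\tilde R$ has no poles and is constant. Residues then give $\sum_r\lambda_r\operatorname{ord}\tilde g_r=0$ along every prime divisor. The $\lambda_r$ are independent over $\mathbb Q$, so every $\tilde g_r$ is constant too.

Call the finite poles of $R$, and the finite zeros and poles of the $g_r$, *singularities*. They are exactly the finite poles of $Q'$, and there is at least one. We distinguish two cases.

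- **Case I:** there is just one singularity $\beta$, and it is rational.
- **Case II:** all other situations.

If Case II has only one singularity, we add to the list $R,g_r$ its image under an automorphism of $\mathbb C$ moving that singularity. So in Case II the list has at least two singularities.

Next, specialize all singularities and partial-fraction coefficients to $\overline{\mathbb Q}$ by a $\mathbb Q$-algebra homomorphism that keeps distinct singularities distinct and nonzero coefficients nonzero. One exists by the Nullstellensatz, and we choose it independently of $W$ and $N$.

After clearing denominators, equality of the values of $\tilde R$ or $\tilde g_r$ at two rational points is a polynomial identity over $\mathbb Q$ in these data. Thus, for each $h$ in the new list, $\tilde h$ takes a single value on the points of $W\cap\Lambda^2$ with no coordinate at a singularity.

*Step 2: divisibility.* For $h$ in the list, let $B_h=\prod_b b^{\,o(b)}$. Here $b\in\mathbb Z[t]$ ranges over the primitive minimal polynomials of the singularities of $h$, and $o(b)$ is the largest order of such a singularity among the roots of $b$. Put

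$$B=\prod_hB_h,\qquad d=\deg B,\qquad B[t]=N^dB(t).$$

Then $B[k/N]$ is an integer.

Work in a Galois number field containing all the data. Fix $M_0$ such that every $p\nmid M_0$ is unramified and, above $p$, all the data are integral, while nonzero coefficients and differences of distinct roots of $B$ are units. For $p\nmid M_0N$ and $t=k/N$ with $B(t)\ne0$, we claim that

$$\nu_p(B_h(t))=\begin{cases}\max_{\mathfrak p\mid p}\max\{0,-\nu_{\mathfrak p}(h(t))\}&\text{if }\tilde h\text{ is a sum},\\ \max_{\mathfrak p\mid p}|\nu_{\mathfrak p}(h(t))|&\text{if }\tilde h\text{ is a product}.\end{cases}\tag{2}$$

Indeed, for each $\mathfrak p$, at most one root $\beta$ of $B$ has $\nu_{\mathfrak p}(t-\beta)>0$. This valuation equals $\nu_p(b(t))$, where $b$ is the minimal polynomial of $\beta$. As $\mathfrak p$ varies, $\beta$ runs through all roots of $b$. This proves (2).

Put into $E$ the $O(N^{n-1})$ points with a coordinate at a root of $B$. If any collision on $W$ remains, fix one, say $(u^0,v^0)$, and put

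$$M=M_0N\prod_iB[u_i^0]B[v_i^0].$$

Above $p\nmid M$, the constant values of the sums $\tilde h$ are integral, and those of the products are units. So (2) gives, for every remaining collision and every $i$,

$$\nu_p(B[u_i])\le\sum_{i'\ne i}\nu_p(B[u_{i'}])+\sum_j\nu_p(B[v_j])\qquad(p\nmid M).\tag{3}$$

In Case I, $B$ is a power of a linear polynomial. We replace it by that polynomial, so that $d=1$ and (3) still holds. In Case II, the largest multiplicity $\mu$ of a root of $B$ satisfies $\mu<d$.

*Step 3: factorization.* For integers $1\le a\le N^{O(1)}$,

$$\#\{k\in[N]:a\mid B[k/N]\}\le N^{o(1)}(1+Na^{-1/d}).\tag{4}$$

To see this, write $B[k/N]=b_0\prod_\beta(k-\beta N)$. Divisibility by $p^s$ forces $\nu_p(k-\beta N)\ge(s-\nu_p(b_0))/d$ for some root $\beta\in\overline{\mathbb Q}_p$. The Chinese remainder theorem and $d^{\omega(a)}=N^{o(1)}$ give (4). If $a$ is coprime to $M$, only one distinct root contributes at each prime, so the exponent $1/d$ improves to $1/\mu$.

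Let $\gamma=\varepsilon/(12n^2)$. Let $a_i$ be the part of $|B[u_i]|$ composed of primes dividing $M\prod_{i'\ne i}B[u_{i'}]$. Put $u$ into $E$ if, for some $i$,

$$a_i>N^\gamma\qquad\text{or}\qquad|B[u_i]|<N^{d-\gamma}.$$

This adds at most $N^{n-\gamma/d+o(1)}$ points. For the first condition, fix the other coordinates and sum (4) over the $N^{o(1)}$ possible values of $a_i$. The second condition puts $u_i$ within $O(N^{-\gamma/d})$ of a root of $B$.

For a remaining collision, the integers $|B[u_i]|/a_i$ are pairwise coprime and coprime to $M$. By (3), each divides $\prod_jB[v_j]$. Hence there are positive integers $m_{ij}$ and $b_j$ with

$$|B[u_i]|=a_i\prod_jm_{ij},\qquad |B[v_j]|=b_j\prod_im_{ij}.\tag{5}$$

They satisfy $\prod_jm_{ij}\ge N^{d-2\gamma}$, and therefore $\prod_jb_j\ll N^{2n\gamma}$.

*Step 4: Case I.* Here $Q=R+\lambda\log|t-\beta|$, with the original, unspecialized $R$. It is a Laurent polynomial in $t-\beta$, and it is nonconstant by our standing hypothesis. Remove the hyperplanes $u_1=v_j$, none of which contains $W$.

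Some $j$ has $s:=m_{1j}\ge N^{(1-2\gamma)/n}$. The product of all the $m_{ij}$ is $O(N^n)$. By the divisor bound, the parameters in (5) other than $s$ can be chosen in at most

$$N^{n-(1-2\gamma)/n+3n\gamma+o(1)}\ll N^{n-1/(2n)}$$

ways. Once they are chosen, all coordinates are fixed except

$$u_1=\beta+\alpha s,\qquad v_j=\beta+\alpha's.$$

The numbers $\alpha,\alpha'$ are fixed and distinct. They have the same sign because $\beta\notin[0,1]$.

In the equation $S(u)=S(v)$, the terms $\lambda\log s$ cancel. What remains prescribes the value of the nonconstant Laurent polynomial $R(\beta+\alpha s)-R(\beta+\alpha's)$, leaving $O(1)$ values of $s$. So only $O(N^{n-1/(2n)})$ collisions remain, and we hit them individually.

*Step 5: Case II.* We adapt the large-common-divisor dichotomy of Wang and Xu [8, Corollary 2.4]. Let $\eta=\varepsilon/3$, and let $m_{1j}$ be the largest of $m_{11},\dots,m_{1n}$.

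Suppose the other $n-1$ numbers have product at most $N^\eta$. Then $m_{1j}\ge N^{d-2\gamma-\eta}$, so $B(u_1)/B(v_j)$ is a rational number $r$ of height $O(N^{\eta+2\gamma})$. These collisions lie on $O(N^{2\eta+4\gamma})=O(N^\varepsilon)$ hypersurfaces $B(u_1)=rB(v_j)$. None contains $W$, since $u_1$ is transcendental over $\mathbb C(v)$.

Suppose instead that the product exceeds $N^\eta$. Consider $\prod_j\min(N,m_{1j}^{1/\mu})$. According as none, one, or several of its factors equal $N$, it is at least $N^{(d-2\gamma)/\mu}$, $N^{1+\eta/\mu}$, or $N^2$. Since $d\ge\mu+1$, it is always at least $N^{1+\eta/\mu}$.

There are at most $N^{1+o(1)}$ choices of $(u_1,m_{11},\dots,m_{1n})$. For each, the improved form of (4) leaves at most $N^{n-1-\eta/\mu+o(1)}$ choices of $v$. We put all these $v$ into $E$.

Every saving in the exponent depends only on $Q,n,\varepsilon$, as required. ∎

**Lemma 3.** *For each $\varepsilon\in(0,1)$ there is $\delta=\delta(Q,n,\varepsilon)>0$ such that the collisions on every irreducible $W\subset\mathbb C^{2n}$ are $(\varepsilon,\delta)$-removable.*

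**Proof.** If $W$ is not defined over $\mathbb Q$, its rational points also lie on a different conjugate of $W$, and one hypersurface suffices. If a projection of $W$ to one of the factors $\mathbb C^n$ is not dominant, its image contains $O(N^{n-1})$ grid points, and we take these as $E$. Assume that neither happens, and let $w=\dim W\ge n$.

Remove the singular points with one hypersurface. The remaining non-flat solutions of $S(u)=S(v)$ in $W\cap[0,1]^{2n}$ have empty interior in the smooth real locus. They therefore form a definable set of dimension less than $w$. For bounded $\deg W$, these sets belong to one definable family. Project to $w$ coordinates that are algebraically independent on $W$, and apply (F1). The resulting $O(N^\varepsilon)$ hypersurfaces do not contain $W$.

It remains to treat flat collisions, so we may assume that $W$ has a flat point.

*Suppose $w=n$.* If $W$ is not affine-linear, (F2) applied to the dilate $NW$ leaves $O(N^{n-1/3})$ collisions.

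Otherwise $W$ is a graph $v=Au+b$, with $A$ invertible and $A,b$ rational. By analytic continuation, $S(u)=S(Au+b)$ on the convex set where both arguments lie in $\mathcal I^n$. For $i\ne i'$, differentiation gives

$$\sum_jA_{ji}A_{ji'}Q''(v_j)=0.$$

The $v_j$ are independent variables and $Q''$ is nonconstant, so every product $A_{ji}A_{ji'}$ vanishes. After reordering, $v_i=a_iu_i+b_i$, and $Q(a_it+b_i)-Q(t)$ is a constant $c_i$. Equivalently, $P(\theta+c_i)=a_iP(\theta)+b_i$, which gives $\ell(\theta+c_i)=\ell(\theta)$.

If $\ell$ is nonconstant, all pairs in $W\cap\Lambda^2$ are therefore related. If $\ell$ is constant, then $Q=a+b\log|t-\beta|$ with $\beta$ irrational. The rational affine map $t\mapsto a_it+b_i$ must fix $\beta$, so it is the identity. In both cases $W$ carries no collision.

*Suppose $w>n$.* After relabelling, there is a derivation $\partial$ of $\mathbb C(W)$ over $\mathbb C(v)$ with $\partial u_1=1$. Near a flat point,

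$$Q'(u_1)=-\sum_{i>1}(\partial u_i)\,Q'(u_i).$$

At a generic nearby point, the projection to $u$ is a submersion. So an algebraic curve in $W$ passes through that point with $u_1$ as a local coordinate and $u_2,\dots,u_n$ constant. Restricting the identity to this curve shows that $Q'$ is algebraic.

If $Q'$ is rational, apply Lemma 2. If not, consider the tangent space to $W$ at a flat collision. It is defined over $\mathbb Q$ and has dimension greater than $n$, so it contains a nonzero rational vector $(\xi,0)$. Then $\sum_i\xi_iQ'(u_i)=0$, and Lemma 1 supplies $E$. ∎

**Theorem 1.** *Under Assumption 1, suppose $Q$ is neither a polynomial nor $a+b\log|t-\beta|$ with $\beta\in\mathbb Q$. For each $n\ge2$ there is $\delta>0$ such that, for all but $O(N^{n-\delta})$ points $u\in\Lambda$, every $v\in\Lambda$ with $S(v)=S(u)$ is related to $u$. In particular, $|S(\Lambda)|\gg N^n$.*

*If also $\mathcal C=\{0\}$, then $|S(\Lambda)|\sim N^n/n!$, and for every profile $\sigma$,*

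$$H_N\sigma\longrightarrow\frac1{n^2}\sum_{i,j}\sigma_i(u_j)\quad\text{in }L^2.\tag{6}$$

**Proof.** We show by induction on $w$ that there is $\delta_w\in(0,1]$, independent of $D$, such that the collisions on an irreducible variety of dimension at most $w$ and degree at most $D$ can be hit by $O_D(N^{n-\delta_w})$ points.

For $w=0$, one point suffices. For the inductive step, apply Lemma 3 with $\varepsilon=\delta_{w-1}/2$. By Bézout's theorem, the hypersurfaces cut $W$ into $O(N^\varepsilon)$ irreducible varieties of smaller dimension and bounded degree. Together these require $O(N^{n-\delta_{w-1}/2})$ points.

Taking $W=\mathbb C^{2n}$ gives a set $E$ of size $O(N^{n-\delta})$ that hits every collision. A level set of $S$ in $\Lambda$ has at most $K=n!\,|\mathcal C|^n$ points outside $E$, since any two such points are related. So the level sets meeting $E$ contain at most $(K+1)|E|$ points in total. The other level sets contain no collision and have at most $K$ points each.

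If $\mathcal C=\{0\}$, those level sets are permutation orbits. This gives the asymptotic count, and it gives (6) for continuous $\sigma$. Since the operators are uniformly bounded, (6) extends to all $\sigma$ by density. ∎

### 4.2 When the aggregate converges

We now drop the standing hypothesis of Section 4.1. For continuous $g$, we have $\|g(S)-\Pi_Ng(S)\|\le\|g(S(u))-g(S(\hat u))\|\to0$. By density,

$$\Pi_N\Pi f\to\Pi f\qquad\text{for all }f\in L^2.\tag{7}$$

To handle $\ker\Pi$, consider the test functions

$$\psi=\frac{\partial}{\partial u_i}\frac{\varphi}{Q'(u_i)}-\frac{\partial}{\partial u_j}\frac{\varphi}{Q'(u_j)},\qquad \varphi=\prod_r\varphi_r(u_r),\quad\varphi_r\in C_c^\infty(0,1).$$

A function is orthogonal to all of them exactly when every $\partial/\partial\theta_i-\partial/\partial\theta_j$ annihilates it as a distribution. Since $\Theta^n$ is convex, this means that it is a function of $S$. So the $\psi$ span a dense subspace of $\ker\Pi$.

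Each $\psi$ is bounded and Lipschitz. Hence $\Pi_N\to\Pi$ strongly, provided that for each $\psi$,

$$\Delta_N:=N^{-n}\sum_s\Big|\sum_{u\in\Lambda,\ S(u)=s}\psi(u)\Big|\to0.\tag{8}$$

**Lemma 4.** *If $Q=a+bR$ with $R\in\mathbb Q[t]$ of degree $d$, then $\Pi_N\to\Pi$ strongly for every $n>d(d+1)/2$.*

**Proof.** We use the circle method [15]. An affine change of types lets us assume $Q\in\mathbb Z[t]$. Then $N^dQ(k/N)$ is an integer polynomial in $k$ whose leading coefficient does not depend on $N$. Put

$$\Phi(\alpha)=\sum_{u\in\Lambda}\psi(u)e^{2\pi i\alpha N^dS(u)}.$$

The integer $N^dS(u)$ takes $O(N^d)$ values. By Cauchy–Schwarz and Parseval, $\Delta_N^2\ll N^{d-2n}\int_0^1|\Phi|^2$.

The major arcs are $|\alpha-r/q|\le N^{1/10-d}$ with $q\le N^{1/10}$. Their total length is $O(N^{3/10-d})$. On such an arc, split $k=Nu$ into classes modulo $q$. Each class gives, up to a phase, a Riemann sum of mesh $q/N$ for

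$$(N/q)^n\int\psi(u)e^{2\pi i(\alpha-r/q)N^dS(u)}\,du.$$

This integral vanishes because $\Pi\psi=0$, and its integrand has gradient $O(N^{1/10})$. Thus $\Phi=O(N^{n-4/5})$, and the major arcs contribute $o(N^{2n-d})$ to $\int|\Phi|^2$.

For the minor arcs, note that $\Phi$ is a sum of two products of $n$ smoothly weighted one-variable sums. By Weyl's inequality and partial summation, each such sum $f$ is $O(N^{1-c})$ there, for some $c>0$. For $d=1$, use the geometric series instead.

The Vinogradov mean value theorem [16] states that, for $s\ge d(d+1)/2$, the system

$$\sum_{i\le s}(k_i^j-l_i^j)=h_j\qquad(1\le j\le d)$$

has $O(N^{2s-d(d+1)/2+\varepsilon})$ solutions in $[N]^{2s}$. The bound is uniform in $h$, since $h=0$ gives the largest count. In our equation, $h_1,\dots,h_{d-1}$ determine $h_d$, and they take $O(N^{d(d-1)/2})$ values. Hence $\int_0^1|f|^{2s}\ll N^{2s-d+\varepsilon}$.

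Taking $s=n-1$ and using Hölder's inequality, the minor arcs contribute $O(N^{2n-d-2c+\varepsilon})$. This proves (8). ∎

The next proof uses Fourier analysis of the logarithms of divisors, a method taken from the work of Maier and Tenenbaum [17].

**Lemma 5.** *If $Q=a+b\log|t-\beta|$ with $\beta\in\mathbb Q$, then $\Pi_N\to\Pi$ strongly for every $n\ge2$.*

**Proof.** By fixing the coordinates other than $u_i,u_j$ and using the triangle inequality, it suffices to prove (8) for $n=2$.

Let $q$ be the denominator of $\beta$, and put $x_i=qN|u_i-\beta|$. These positive integers run through one residue class modulo $q$ in an interval of length comparable to $N$. The level sets of $S$ are those of $x_1x_2$.

Write $\psi(u)=\Psi(x/N)$ with $\Psi\in C_c^\infty((0,\infty)^2)$, and put $\Psi_w(s)=\Psi(e^s,we^{-s})$. The condition $\Pi\psi=0$ says that $\int\Psi_w(s)\,ds=0$ for all $w$. So, uniformly in $w$, the Fourier transform satisfies

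$$|\widehat{\Psi_w}(t)|\ll\kappa(t):=|t|(1+|t|)^{-4}.$$

Fix $y>y_0\ge q$. Let $\mathcal P$ be the set of primes in $(y_0,y]$, and let

$$\lambda=\sum_{p\in\mathcal P}1/p=\log\log y+O_{y_0}(1).$$

Write $x_i=m_id_i$, where $d_i$ is the part of $x_i$ composed of primes in $\mathcal P$, and put $T=d_1d_2$. Call $T$ *typical* if it is squarefree and $\omega(T)\ge3\lambda/2$.

As $N\to\infty$, the events $p\mid x_i$ become independent with probabilities $1/p$. By a union bound and Chebyshev's inequality, atypical $T$ contribute $O(1/y_0+1/\lambda)$ to $\limsup\Delta_N$.

Group the other terms by $(T,m_1,m_2)$, which determines $x_1x_2$. The sum over one group is

$$\sum_{d\mid T}c(d)\,\Psi\Big(\frac{m_1d}N,\frac{m_2T}{dN}\Big),$$

where $c(d)\in\{0,1\}$ imposes the congruences modulo $q$. Within a group, $c$ is a function on $(\mathbb Z/q\mathbb Z)^\times$. It is therefore a combination of Dirichlet characters $\chi$ with coefficients of modulus at most one.

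The integers free of primes in $\mathcal P$ form a periodic set of density at most $e^{-\lambda}$. By Riemann summation over $m_1,m_2$, the contribution of $T$ to $\limsup\Delta_N$ is

$$\ll e^{-2\lambda}\sum_\chi\iint\Big|\sum_{d\mid T}\chi(d)\Psi(\xi_1d,\xi_2T/d)\Big|\,d\xi
=\frac{e^{-2\lambda}}T\sum_\chi\iint\Big|\sum_{d\mid T}\chi(d)\Psi_w(s+\log d)\Big|\,ds\,dw.$$

Here $s=\log\xi_1$ and $w=T\xi_1\xi_2$. The variable $w$ lies in a fixed compact set, and $s$ lies in an interval of length $O(\log2T)$. By Cauchy–Schwarz and Plancherel, the contribution is

$$\ll\frac{e^{-2\lambda}}T\sum_\chi\big(V_\chi(T)\log2T\big)^{1/2},\qquad V_\chi(T)=\int\kappa(t)^2\prod_{p\mid T}|1+\chi(p)p^{it}|^2\,dt.\tag{9}$$

We now sum over squarefree $T$ composed of primes in $\mathcal P$. First,

$$\sum_T\frac{V_\chi(T)}T\le e^{2\lambda}\int\kappa(t)^2\exp\Big(2\operatorname{Re}\sum_{p\in\mathcal P}\frac{\chi(p)p^{it}}p\Big)dt\ll_{y_0}e^{2\lambda}.$$

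Indeed, by the Euler product and Mertens' estimates, the exponential is

$$\ll_{y_0}|L(1+1/\log y-it,\chi)|^2\ll(|t|^{-1}+|t|)^2,$$

and the zero of $\kappa$ cancels the pole. Second,

$$\sum_{T\text{ typical}}\frac{\log2T}T\le2^{-3\lambda/2}\sum_T\frac{2^{\omega(T)}\log2T}T\ll2^{-3\lambda/2}e^{2\lambda}\log y.$$

By Cauchy–Schwarz, the sum of (9) over typical $T$ is $O_{y_0}\big((2^{-3\lambda/2}\log y)^{1/2}\big)$. This tends to zero as $y\to\infty$, because $\tfrac32\log2>1$. Letting $y\to\infty$ and then $y_0\to\infty$ proves (8). ∎

## 5 Equilibrium Approximation

We can now give the main result.

**Theorem 2.** *For i.i.d. types satisfying Assumption 1, the following are equivalent.*

1. *Quantile discretization is consistent for some $n\ge2$.*
2. *For some $n\ge2$, $H_N\sigma\to H\sigma$ in $L^2$ for every square-integrable profile $\sigma$.*
3. *For some real $a,b$, either $Q=a+bR$ with $R\in\mathbb Q[t]$, or $Q=a+b\log|t-\beta|$ with $\beta\in\mathbb Q$.*

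*In the logarithmic case, (1) and (2) hold for every $n\ge2$. For a polynomial of degree $d$ as in (3), they hold for every $n>d(d+1)/2$. For these $n$, the DBNE of a regular game converges in $L^2$ to its unique BNE.*

**Proof.** *(3) implies (1) and (2).* For the stated $n$, Lemmas 4 and 5 give $\Pi_N\to\Pi$ strongly, and (2) follows.

In a regular game, the gradient of $J_i$ with respect to $\sigma_i$ is

$$F_i(\sigma)=\mathbb E\big[\nabla_xf_i+\tfrac1n\Pi\nabla_zf_i\,\big|\,u_i\big].$$

The gradient $F_i^N$ of $\hat J_i$ has the same form, with $\Pi_N$, $H_N$ and $Q(\hat u_i)$. Thus $F^N(\tau^N)\to F(\sigma)$ whenever feasible step profiles $\tau^N$ tend to $\sigma$ in $L^2$.

It follows that $F$ is strongly monotone. It is also Lipschitz, so $G$ has a unique BNE $\sigma^*$, the solution of the variational inequality for $F$.

Let $\tau^N$ be the cellwise average of $\sigma^*$, and let $\sigma^N$ be the DBNE. The two variational inequalities give

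$$c_0\|\tau^N-\sigma^N\|^2\le\langle F^N(\tau^N),\tau^N-\sigma^N\rangle=\langle F(\sigma^*),\sigma^*-\sigma^N\rangle+o(1)\le o(1).$$

So $\sigma^N\to\sigma^*$. The $J_i$ are Lipschitz in $L^2$, and (1) follows.

*(1) implies (2).* Let $g$ be a polynomial with $|g|\le1$ on $\Theta$. Consider the following *forecasting game* with actions in $\mathbb R^2$:

$$X_1=[-1,1]\times\{0\},\quad f_1=|x-(g(\theta),0)|^2,\qquad X_2=\{0\}\times[-1,1],\quad f_2=|x-(0,nz_1)|^2.$$

Here $z_1$ is the first coordinate of the aggregate. The other players have $X_i=\{0\}$ and $f_i=|x|^2$.

Define the contractions $\Gamma\phi=\mathbb E[\Pi\phi(\theta_1)\mid\theta_2]$ and $\Gamma_N\phi=\mathbb E[\Pi_N\phi(\theta_1)\mid\theta_2]$. In the two free coordinates, the discretized gradients are $2(\sigma_1-g_N)$ and $2(\sigma_2-\Gamma_N\sigma_1)$, where $g_N=g(Q(\hat u_1))$. So the game is regular with $c_0=1$, and its DBNE is $(g_N,\Gamma_Ng_N)$.

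In $G$, the best response of player 2 is $\Gamma g_N$, and it lowers her cost by

$$\|\Gamma_Ng_N-\Gamma g_N\|^2.\tag{10}$$

Consistency therefore gives $\Gamma_Ng\to\Gamma g$.

By exchangeability, $\langle g,\Gamma_Ng\rangle=\|\Pi_Ng(\theta_1)\|^2$, and likewise for $\Gamma$. Together with (7), this gives

$$\|\Pi_Ng(\theta_1)-\Pi g(\theta_1)\|^2=\langle g,\Gamma_Ng\rangle-\langle g,\Gamma g\rangle+o(1)\to0.$$

Density, linearity and symmetry give (2).

*(2) implies (3).* Suppose first that Theorem 1 applies. With probability $1-o(1)$, the conditional law of $\hat u_1$ given $S(\hat u)$ then has at most $K$ atoms. Partition $[0,1]$ into $L$ equal intervals $I_l$. For fixed $L$, Cauchy–Schwarz gives

$$\liminf_N\sum_l\|\Pi_N1_{I_l}(u_1)\|^2\ge1/K.$$

But the conditional law of $u_1$ given $S(u)$ is almost surely atomless, so $\sum_l\|\Pi1_{I_l}(u_1)\|^2\to0$ as $L\to\infty$. This contradicts (2).

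It remains to treat a polynomial $Q$. Apply to its coefficients a $\mathbb Q$-linear map $\mathbb R\to\mathbb Q$ that does not kill the leading coefficient. We obtain a nonconstant $R\in\mathbb Q[t]$.

Put $f(u)=\sum_iR(u_i)$. Then $f(\hat u)$ is the image of $S(\hat u)$ under that linear map, so $\Pi_Nf\to f$. By (2), $f=\Pi f$. Applying $\partial/\partial\theta_1-\partial/\partial\theta_2$ gives

$$R'(u_1)/Q'(u_1)=R'(u_2)/Q'(u_2).$$

Hence $R'/Q'$ is a nonzero constant, and $Q=a+bR$. ∎

The obstruction comes from the choice of grid, as the next result shows. Let $h=(\overline\theta-\underline\theta)/N$. Round each type up to a point $\hat\theta_i$ of $\underline\theta+h\mathbb Z$, keeping the true cell probabilities. Define the aggregate $\hat H$ and the finite game as before, conditioning now on $\hat S=\sum_i\hat\theta_i$.

**Theorem 3.** *Let the types be i.i.d. on $\Theta$ with a density of bounded variation, and let $n\ge2$. Let each $f_i$ be Lipschitz on bounded sets and convex in $x$. On the equally spaced grid, the average type takes at most $n(N-1)+1$ values, and every equilibrium of the finite game is an $O(1/N)$-BNE of $G$.*

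**Proof.** The count is immediate. Extend $\rho$ by zero, and let $V$ be its total variation.

For measurable $|\phi|\le1$, put $A_\phi=(\phi\rho)*\rho^{*(n-1)}$. This function is Lipschitz with constant $\|\rho\|_\infty V$. The density of $S$ is $A_1$, and $\mathbb E[\phi(\theta_1)\mid S]=A_\phi(S)/A_1(S)$. The discrete conditional expectation is the corresponding ratio for

$$\hat A_\phi(s)=h^{-1}\mathbb E[\phi(\theta_1)1_{\{\hat S=s\}}],\qquad s\in n\underline\theta+h\mathbb Z.$$

Given $\theta_1,\dots,\theta_{n-1}$, the event $\hat S=s$ confines $\theta_n$ to an interval of length $h$ within distance $nh$ of $r=s-\sum_{i<n}\theta_i$. The density of $r$ is at most $\|\rho\|_\infty$. Hence

$$|\hat A_\phi(s)-A_\phi(s)|\le\mathbb E\operatorname*{osc}_{[r-nh,r+nh]}\rho\le2nh\|\rho\|_\infty V.$$

Since $|\hat S-S|\le nh$, we get $\hat A_\phi(\hat S)=A_\phi(S)+O(h)$. Using $|\hat A_\phi|\le\hat A_1$,

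$$\Big|\frac{\hat A_\phi(\hat S)}{\hat A_1(\hat S)}-\frac{A_\phi(S)}{A_1(S)}\Big|\ll\frac h{A_1(S)}.$$

Now $\mathbb E[1/A_1(S)]\le n(\overline\theta-\underline\theta)$. So $\mathbb E|\hat H\sigma-H\sigma|=O(h)$, and therefore $|\hat J_i(\sigma)-J_i(\sigma)|=O(h)$, uniformly over all measurable feasible profiles.

Finally, replace any deviation of player $i$ by its conditional means on the cells. This leaves $\hat H$ unchanged and, by Jensen's inequality, does not increase $\hat J_i$. So no measurable deviation from an equilibrium of the finite game lowers $\hat J_i$, and none lowers $J_i$ by more than $O(h)$. ∎

## 6 Examples

Theorem 2 gives the following verdicts. The first row is the prior used in the simulations of [1].

| Prior | Quantile discretization is consistent |
|---|---|
| Uniform | for every $n\ge2$ |
| $\rho\propto e^{-\lambda\theta}$ on $[0,1]$, $e^\lambda$ rational | for every $n\ge2$ |
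| $\rho\propto e^{-\lambda\theta}$ on $[0,1]$, $e^\lambda$ irrational | for no $n\ge2$ |
| $\rho\propto\theta^{-1/2}$ on $[1,4]$ | for every $n\ge4$ |
| $\rho\propto\theta^{-1/2}$ on $[1,2]$ | for no $n\ge2$ |
| Any normal law truncated to a compact interval | for no $n\ge2$ |

For the exponential law with $\lambda\neq0$, we have $\beta=1/(1-e^{-\lambda})$. For $\rho\propto\theta^{-1/2}$ on $[1,b]$, we have $Q(t)=(1+(\sqrt b-1)t)^2$. For the normal law, the equation $Q'=1/\rho(Q)$ has no polynomial solution, and $\ell$ is strictly monotone. In that case $\mathcal C=\{0\}$, so the aggregate that the players exchange has asymptotically $N^n/n!$ entries.

One failure can be checked by hand. Take $n=2$, $\rho\propto e^{-\theta}$ on $[0,1]$, and the forecasting game with $g(\theta)=\theta^2$. The discretized sum determines $(1-c\hat u_1)(1-c\hat u_2)$, where $c=1-e^{-1}$ is transcendental. It therefore determines the pair $\{\hat u_1,\hat u_2\}$. In the continuous game, $\theta_1$ is uniform given $s=\theta_1+\theta_2$. Thus

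$$\lim_N\Pi_Ng(\theta_1)-\Pi g(\theta_1)=\frac{(\theta_1-\theta_2)^2}4-\frac{\min(s,2-s)^2}{12}.$$

The conditional mean of the right side given $\theta_2$ is continuous, and it equals $\mathbb E\theta_1^2/6>0$ at $\theta_2=0$. So the gain (10) has a positive limit.

In this game no player affects the part of the aggregate that enters her own cost. The conclusion therefore also holds when equilibria are defined type by type. With the aggregate read as in Remark 1, this shows that [1, Theorem 1] needs a restriction on the prior or a different grid. The step that fails there is the identification of the continuous and discrete aggregates of a step profile.

## 7 Conclusion

For i.i.d. types with a positive analytic density on a compact interval, we showed that consistency of quantile discretization is an arithmetic property of the prior. Up to affine changes of types, it holds for some number of players exactly when the quantile function is a rational polynomial or a logarithm with a rational singularity. For the other non-polynomial quantile functions, the discretized average type nearly reveals the type profile. Under the hypotheses of Theorem 3, an equally spaced grid removes the problem. We have not determined the smallest admissible number of players for a rational polynomial of degree $d\ge2$, and we have not treated dependent or non-identical types.
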